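# CONVOY: an $O(m^{1/3})$-Approximation for Moving One Unit Through a Crowd, with a Matching Hardness Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable multi-agent path planners such as MAPP make progress by bringing one unit to its target while pushing the others aside. We ask how close to the minimum number of moves this can be done in polynomial time. The map is an undirected graph with $m$ nodes and unit-cost edges. One unit has a target, the others may finish anywhere, and a move takes a unit to an adjacent unoccupied node. To our knowledge, the best bounds for this problem date from 1994: an $O(\sqrt m)$-approximation, and hardness of approximation within some constant.

We determine the correct exponent. We present CONVOY, a deterministic polynomial-time algorithm that solves every solvable instance within a factor $O(m^{1/3})$ of the optimum. We then prove that a factor $O(m^{1/3-\varepsilon})$ is NP-hard to achieve for every $\varepsilon>0$, even on four-connected grid maps with $m$ traversable tiles. Under the Exponential Time Hypothesis, the ratio of CONVOY is optimal up to a polylogarithmic factor.

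## 1. Introduction

When many units share a map, much of the travel in a plan can be spent on getting units out of each other's way. Minimizing the total travel is NP-hard (Ratner & Warmuth, 1986), so scalable planners give up optimality. It is natural to ask how much they are forced to give up.

The MAPP algorithm of Wang and Botea (2011) suggests a basic version of this question. In each of its progression steps, a *master unit* is guaranteed to reach its target, and units of lower priority are displaced as needed. Unoccupied nodes, called *blanks*, are brought in front of the master along alternate paths. In a single-width tunnel they are drawn from a *buffer zone*, which must hold slightly more blanks than the tunnel is long. The resulting bounds on solution length depend on the size of the instance. They do not compare the plan with an optimal one.

We study the cost of this single delivery on arbitrary undirected graphs. Only the master has a target, and the moves of all units are counted. This is the problem that Papadimitriou, Raghavan, Sudan, and Tamaki (1994) called graph motion planning with one robot. On a graph with $m$ nodes they obtained an $O(\sqrt m)$-approximation, while their hardness result leaves room for a constant ratio.

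We close this gap up to a factor $m^{\varepsilon}$. Let $\mathrm{OPT}$ be the minimum number of moves. Our algorithm, CONVOY, returns a plan of length
$$O\big(\mathrm{OPT}+(\mathrm{OPT}\cdot\min\{m,\mathrm{OPT}\})^{2/3}\big),$$
which is $O(m^{1/3}\cdot\mathrm{OPT})$ (Theorem 15). It needs no assumption on the number or placement of the blanks. Unless P = NP, the exponent $1/3$ cannot be lowered, even on grid maps (Theorem 18).

Both results come from treating a buffer zone as something that can be transported. CONVOY takes $k$ blanks along with the master, which costs about $k$ moves per edge of the route. These blanks suffice for every tunnel holding somewhat fewer than $k$ units. For any other tunnel, the algorithm borrows the missing blanks at cost $O(\mathrm{OPT})$. An optimal plan spends $\Omega(k^2)$ moves on emptying such a tunnel, so it crosses few of them. Balancing the two costs gives the cube root.

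For the lower bound, we build a map on which the master repeatedly chooses between two tunnels, and the blanks suffice for only a few buffer zones. If the buffer zones can be placed according to a vertex cover, they rarely need to travel far. Otherwise, they have to be hauled across the map again and again.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 collects facts about blanks and optimal plans. Sections 5 and 6 present and analyse CONVOY. Section 7 proves the lower bound, and Section 8 concludes.

## 2. Related Work

When every unit has a target, Kornhauser, Miller, and Spirakis (1984) showed that solvability can be decided in polynomial time and that $O(m^3)$ moves suffice. MAPP (Wang & Botea, 2011) solves large practical instances, and has polynomial bounds on the class SLIDABLE and its extensions. Neither work gives an approximation ratio beyond what these absolute bounds imply.

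For a single target, Papadimitriou et al. (1994) proved NP-hardness on planar graphs and gave an exact polynomial algorithm on trees, which Auletta, Parente, and Persiano (1996) made faster. For general graphs, Papadimitriou et al. proved APX-hardness and gave the $O(\sqrt m)$ ratio. They also gave a ratio $O(l_{\max}/l_{\min})$, in terms of the longest and shortest paths of degree-two nodes. These are the bounds recorded in the compendium of Crescenzi and Kann (2000), and we know of no later improvement on either side. The bound in terms of tunnel length in Theorem 15 is of the same kind as their second ratio, and we do not claim it as new.

More recent work is mostly parameterized. In a model with simultaneous moves, Deligkas, Eiben, Ganian, Kanj, and Ramanujan (2024) showed that the single-target problem is fixed-parameter tractable in the total number of units. Molter and Zehavi (2026) showed that it is NP-hard to make two units meet among movable obstacles on a grid with the fewest moves. These results do not bound the ratio achievable in polynomial time on crowded maps.

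Several of our tools are borrowed. Sidesteps at nodes of degree three or more, and the use of minimum-cost flows to move blanks, appear in the work of Papadimitriou et al. (1994). The fact that a tunnel calls for two more blanks than its length goes back to Kornhauser et al. (1984), and it reappears as the buffer threshold of MAPP. Our accounting for borrowed blanks is modelled on MAPP's reverse repositioning. Moving lazily and using a minimum matching as a potential are standard in the study of server problems (Manasse, McGeoch, & Sleator, 1990; Chrobak, Karloff, Payne, & Vishwanathan, 1991). We prove each of these tools in the form we need.

## 3. Problem Statement

An *instance* consists of a connected simple undirected graph $G$ with $m$ nodes, a start $s$, a target $t\ne s$, and a set $X_0$ of $h\ge1$ blank nodes with $s\notin X_0$. The *master* stands on $s$. Every other node outside $X_0$ holds a *passive* unit. A *move* takes one unit to an adjacent blank node. Passive units are interchangeable, so a *state* is a pair $(r,X)$ giving the position of the master and the set of blanks.

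A *plan* $\Pi$ is a sequence of moves, and $|\Pi|$ is its length. Its *walk* is the sequence of nodes visited by the master. We write $\mathrm{OPT}$ for the minimum length of a plan that starts from $(s,X_0)$ and brings the master to $t$. Simultaneous moves into unoccupied nodes can be serialized, so allowing them does not change $\mathrm{OPT}$. As in MAPP, units cannot swap across an edge or rotate around a fully occupied cycle.

It is convenient to give the blanks identities. Each move exchanges one unit with one blank, and we say that this blank makes a *step*. If the unit is the master, the move *uses* the blank. Every move can be reversed.

**Definition 1.** *A* junction *is a node of degree at least three. A walk $(p_0,\dots,p_\ell)$ with $\ell\ge1$ is* straight *if $p_1,\dots,p_\ell$ are distinct and, for $0<i<\ell$, the node $p_i$ has degree two and $p_{i-1}\neq p_{i+1}$. A* sidestep *is a walk $(x,y,x)$ where $x$ is a junction. A* tunnel *is a straight walk between two distinct junctions. A* detour *of a tunnel is a path between its ends that uses none of its edges.*

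An edge between two junctions is a tunnel of length one. Tunnels are simple paths, and tunnels with different pairs of ends have disjoint interiors. Let $\tau$ be the maximum length of a tunnel, with $\tau=1$ if there is none. A straight walk is determined by its first two nodes and its length, so there are polynomially many straight walks.

**Definition 2.** *For multisets of nodes $Y$ and $S$ with $|S|\le|Y|$, let $\delta(Y,S)$ be the minimum total distance in $G$ of a matching that pairs each element of $S$ with its own element of $Y$.*

On multisets of a fixed size, $\delta$ is a metric, and one move changes the set of blanks by at most 1 in this metric. By the triangle inequality, an optimal matching can be chosen so that elements common to both sides are matched to themselves.

## 4. Blank Travel and Optimal Plans

We begin with the cost of moving blanks while the master stands still.

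**Lemma 3.**

(a) *Let $(r,X)$ be a state, let $x\in X$ and $y\notin X$, and suppose a walk of length $q$ joins $x$ to $y$ and avoids $r$. Then $(r,X-x+y)$ can be reached in at most $q$ passive moves.*

(b) *The minimum number of passive moves from $(r,X)$ to $(r,X')$ equals the minimum cost of a perfect matching between $X$ and $X'$, with distances taken in $G-r$.*

(c) *If $S\subseteq X$, then a plan from $(r,S)$ gives a plan from $(r,X)$ that has the same walk and is no longer. Every node that is blank after the first plan is blank after the second.*

*Proof.* (a) Shorten the walk to a path and cut the path at its blank nodes. Starting with the piece nearest to $y$, let the blank at the beginning of each piece step to its end.

(b) Following the blanks in a plan gives a matching whose cost is at most the length of the plan. Conversely, take an optimal matching that fixes $X\cap X'$, and apply (a) to each remaining pair.

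(c) Place imaginary passive units on $X\setminus S$, run the plan, and omit their moves. □

We call the operation in (a) *sending* a blank from $x$ to $y$. It changes the status of no node other than $x$ and $y$.

**Lemma 4.** *If $x,y,x$ are consecutive nodes of the walk of an optimal plan, then $x$ is a junction.*

*Proof.* Let $(x,X)$ be the state before the move to $y$, and let $(x,X')$ be the state after the move back. Both $X$ and $X'$ contain $y$. The passive moves in between turn $X-y+x$ into $X'-y+x$. By Lemma 3(b), their number is at least the cost of an optimal matching between these sets in $G-y$. Choose this matching so that it fixes $x$.

If $x$ is not a junction, it has degree at most one in $G-y$, so the shortest paths between the other matched pairs avoid it. Replacing the pair $(x,x)$ by $(y,y)$ gives a matching between $X$ and $X'$ in $G-x$ of no greater cost. By Lemma 3(b), the two moves of the master can be saved, a contradiction. □

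Let $r_0=s,\dots,r_q=t$ be the walk of an optimal plan. An index $j$ with $0<j<q$ is a *cut* if $r_j$ is a junction. The cuts divide the walk into *pieces*.

**Corollary 5.** *Every piece is straight or a sidestep, and the last piece is straight. If $j$ is the last cut, then $r_{j-1}\ne r_{j+1}$.*

*Proof.* Note that $t$ is not visited before the end. If a piece contains $x,y,x$, then $x$ is a junction, so both occurrences of $x$ are ends of the piece and it is a sidestep. Otherwise the piece never reverses, and its interior nodes have degree two. Such a walk can repeat a node after its start only if $G$ is a cycle, in which case it would have met $t$ first. So the piece is straight.

The last piece is not a sidestep, as $t$ is visited once. If $r_{j-1}=r_{j+1}$ at the last cut, this node is a junction. Then $j+1=q$, and $t$ would be visited twice. □

Next we bound the cost of using one blank twice in a tunnel. For a tunnel $e=(p_0,\dots,p_\ell)$, let $g$ be the length of a shortest detour, or $\infty$ if there is none. Put
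$$w_i=g+\ell-i\qquad(0\le i\le \ell+1).$$

**Lemma 6.** *Suppose the master makes the consecutive moves $a'\to p_0\to\dots\to p_\ell\to b'$, where $a'\neq p_1$ and $b'\ne p_{\ell-1}$. Number them $0,\dots,\ell+1$. If a blank is used by moves $i'<i$ and by no move in between, then $g<\infty$, and the blank makes at least $w_i-1$ steps between the two uses.*

*Proof.* While the master is on $e$, call a node $p_j$ *behind* or *ahead* according to whether $j$ is smaller or larger than the index of the master. Consider the trajectory of the blank between the two uses. If $i'=0$, prepend $p_0$ and count it as behind. If $i=\ell+1$, append $p_\ell$ and count it as ahead. The added edges are not edges of $e$, and the extended trajectory starts behind and ends ahead.

The blank is not exchanged with the master, so it cannot change sides by standing still or by stepping along $e$. The other edges of $G$ meet $e$ only at $p_0$, which is never ahead, and at $p_\ell$, which is never behind. Hence the extended trajectory contains a walk from $p_0$ to $p_\ell$ that avoids the edges of $e$. This walk has length at least $g$.

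If $i\le\ell$, the blank then needs at least $\ell-i$ more steps. Indeed, it finishes ahead, at $p_i$, so it travels along $e$ after its last visit to $p_\ell$. At most one edge was added in this case. If $i=\ell+1$, at most two edges were added, and $g-2=w_i-1$. □

In an optimal plan, Lemma 4 guarantees the conditions on $a'$ and $b'$ whenever $\ell\ge2$.

## 5. CONVOY

The algorithm moves the master from junction to junction. At each junction it keeps two adjacent blanks, which allow other blanks to get past the master.

**Definition 7.** *A state $(u,X)$ is* ready *if $u$ is a junction and at least two of its neighbours are blank. A* crossing *of a straight walk $e$ that starts at $u$ is a pair $(S,\Pi)$, where $(u,S)$ is ready and $\Pi$ is a plan from $(u,S)$ with walk $e$. The crossing is* safe *if $\Pi$ ends in a ready state. Its* price *relative to a multiset $Y$ with $|Y|\ge|S|$ is $\delta(Y,S)+|\Pi|$.*

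The set $S$ lists only the blanks on which the crossing relies. By Lemma 3(c), further blanks do no harm.

Given a convoy size $k\le|X_0|$, let $F$ consist of the $k$ nodes of $X_0$ nearest to $s$. For a junction $u$, let $Y_u$ be the multiset formed by $X_0\setminus F$ and $k$ copies of $u$. This is a bookkeeping device: it pretends that the convoy is stacked on $u$ and that all other blanks are where they started.

The *route graph* has a node for each junction, an extra node $t^*$, and two kinds of arcs.

- A tunnel of length $\ell$ from $u$ to $v$ gives an arc from $u$ to $v$. Its weight is $k\ell$ plus the least price of a safe crossing relative to $Y_u$.
- A straight walk from a junction $u$ to $t$ gives an arc from $u$ to $t^*$. Its weight is the least price of a crossing relative to $Y_u$.

An arc is omitted if the required crossing does not exist.

It remains to reach a first ready state. Consider each walk from $s$ that is straight or a sidestep and ends at a junction, and each pair of neighbours of that junction. Take a shortest plan from $(s,X_0)$ that has this walk and leaves both neighbours blank, if there is one. We call these plans *openings*.

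---

**Algorithm 1** Overview of CONVOY.

1: **for** $h'=1,\dots,h$ **do**
2: &emsp; let $X_0$ be the $h'$ initial blanks nearest to $s$, and treat the others as occupied
3: &emsp; **if** $h'\le2$ **then**
4: &emsp;&emsp; record an optimal plan, if any, by searching the $O(m^3)$ states
5: &emsp; **else**
6: &emsp;&emsp; for each straight walk from $s$ to $t$, record a shortest plan with this walk, if any
7: &emsp;&emsp; **for** each $k=3,\dots,h'$ and each opening **do**
8: &emsp;&emsp;&emsp; find a lightest path in the route graph from the end of the opening to $t^*$
9: &emsp;&emsp;&emsp; if it exists, record the opening followed by the plan of Proposition 10
10: **return** the shortest recorded plan, or report that there is no solution

---

By Lemma 3(c), every recorded plan gives a solution of the original instance that is no longer.

### 5.1 Example

Take a tunnel $(p_0,p_1,p_2,p_3)$, and distinct nodes $a$ and $b$ outside it, adjacent to $p_0$ and $p_3$ respectively. The set $S=\{a,p_1,p_2,p_3,b\}$ gives a safe crossing with three moves, but five blanks have to be fetched. This resembles MAPP's use of a buffer zone. If the tunnel has a detour, then $S=\{a,p_1\}$ also gives a safe crossing, in which a blank is sent around the detour three times. This resembles blank travel along an alternate path. Minimizing the price chooses among these options and everything in between.

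### 5.2 Path Computation

**Lemma 8.** *Let $(r_0,\dots,r_q)$ be a walk, $Y$ a multiset of nodes, and $A,B$ sets of nodes. Consider all pairs $(S,\Pi)$ where $S\supseteq A$, $|S|\le|Y|$, and $\Pi$ is a plan from $(r_0,S)$ with this walk that leaves all of $B$ blank. In polynomial time, one can find a pair minimizing $\delta(Y,S)+|\Pi|$, or determine that there is none.*

*Proof.* We build a flow network with layers $0,\dots,q$. Layer $j$ is a copy of $G-r_j$, with arcs in both directions of cost 1 and unbounded capacity. For $x\notin\{r_{j-1},r_j\}$, an arc of cost 0 and capacity 1 joins $x$ in layer $j-1$ to $x$ in layer $j$. An arc of cost 1, required to carry exactly one unit, joins $r_j$ in layer $j-1$ to $r_{j-1}$ in layer $j$.

Each element $y$ of $Y$ may supply one unit to a node $x$ of layer 0, at cost $\mathrm{dist}(y,x)$. Each node of layer 0 accepts at most one such unit, and exactly one if it lies in $A$. Each node of layer $q$ releases at most one unit to the sink, and exactly one if it lies in $B$.

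An integral flow specifies $S$ and the sets of blanks at the beginning and end of each layer. By Lemma 3(b), the least cost of a flow with given sets equals the least value of $\delta(Y,S)+|\Pi|$ with these sets. So a minimum-cost integral flow solves the problem. □

The arc weights of the route graph are obtained by trying all pairs of neighbours as $A$ and, for safe crossings, as $B$. Taking $Y=A=X_0$ gives the openings and the plans of line 6.

### 5.3 Progression

We now turn a path in the route graph into a plan. The real blanks follow the bookkeeping lazily: a blank moves only when a crossing needs it.

**Lemma 9.** *Let $(u,X)$ and $(u,S)$ be ready, and let $Y$ be a multiset of size $|X|$ that contains $S$. From $(u,X)$ one can reach a state $(u,X')$ with $S\subseteq X'$ in at most $11\big(\delta(X,Y)-\delta(X',Y)\big)+52$ moves.*

*Proof.* Suppose $v$ and $v'$ are blank neighbours of $u$, and $z$ is an occupied neighbour. The master can move to $v'$, wait while the blank at $v$ is sent through $u$ to $z$, and move back. We call this a *shift* from $v$ to $z$. It takes four moves.

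Fix two neighbours $a,b\in S$ of $u$. At most two shifts make both blank. They take at most 8 moves and raise the distance to $Y$ by at most 4.

Now take an optimal matching between the current blanks and $Y$ in which every blank node of $S$ is matched to itself. Each occupied $y\in S$ is then matched to a blank $x\notin S$. We transfer these blanks one at a time, changing the status of no other node. Let $Q$ be a shortest path from $x$ to $y$.

If $Q$ avoids $u$, we send the blank along $Q$. Otherwise $Q$ contains exactly two neighbours of $u$, so some neighbour of $u$ is off $Q$. If such a neighbour is blank, the master moves there, the blank is sent along $Q$, and the master returns. If none is blank, we choose a neighbour $z$ off $Q$, shift from $a$ to $z$, proceed as before, and shift from $z$ back to $a$. The blank at $b$ makes both shifts possible.

Each transfer takes at most $\mathrm{dist}(x,y)+10\le 11\,\mathrm{dist}(x,y)$ moves and lowers the cost of the matching by $\mathrm{dist}(x,y)$. The total is therefore at most $8+11\big(\delta(X,Y)+4-\delta(X',Y)\big)$. □

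**Proposition 10.** *Let $(u_0,X)$ be ready. For $j=1,\dots,q$, let $(S_j,\Pi_j)$ be a crossing of a straight walk from $u_{j-1}$ to $u_j$, safe if $j<q$. Let $P_j$ be its price relative to a multiset $Y_j$ of size $|X|$. Then one can compute in polynomial time a plan from $(u_0,X)$ that brings the master to $u_q$ and has length*
$$O\Big(\delta(X,Y_1)+\sum_{j<q}\delta(Y_j,Y_{j+1})+\sum_{j\le q}P_j\Big).$$

*Proof.* Put $\alpha_j=\delta(Y_j,S_j)$ and $Y_{q+1}=Y_q$. Moving the matched elements of $Y_j$ onto $S_j$ gives a multiset $Y_j'\supseteq S_j$ with $\delta(Y_j,Y'_j)\le\alpha_j$.

Let $(u_{j-1},X_j)$ be the ready state before the $j$-th crossing, and put $\Phi_j=\delta(X_j,Y_j)$. Apply Lemma 9 with $Y'_j$ to reach a set of blanks $X'_j\supseteq S_j$. Then execute $\Pi_j$ by Lemma 3(c), reaching $(u_j,X_{j+1})$. This state is ready if $j<q$. The two operations take at most
$$11\big(\Phi_j+\alpha_j-\delta(X'_j,Y'_j)\big)+52+|\Pi_j|$$
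moves. By the triangle inequality,
$$\Phi_{j+1}\le|\Pi_j|+\delta(X'_j,Y'_j)+\alpha_j+\delta(Y_j,Y_{j+1}).$$
Since $P_j=\alpha_j+|\Pi_j|\ge1$, the number of moves is at most $11(\Phi_j-\Phi_{j+1})+O\big(P_j+\delta(Y_j,Y_{j+1})\big)$. Summing over $j$ gives the bound. □

Line 9 of Algorithm 1 applies this with $Y_j=Y_{u_{j-1}}$. A tunnel of length $\ell$ from $u$ to $v$ satisfies $\delta(Y_u,Y_v)\le k\ell$. Hence the two sums together are at most the weight of the path in the route graph.

### 5.4 Crossing a Tunnel

To bound prices, we need a family of explicit crossings. Let $e=(p_0,\dots,p_\ell)$ be a tunnel. Each end is a junction with at most two neighbours on $e$. So we can fix neighbours $a$ of $p_0$ and $b$ of $p_\ell$ that are not on $e$, possibly with $a=b$. Define the *slots* $q_0=a$, $q_{\ell+1}=b$, and $q_i=p_i$ for $1\le i\le\ell$.

**Lemma 11.** *Let $\{0,1\}\subseteq I\subseteq\{0,\dots,\ell+1\}$, where $I$ contains all indices if $g=\infty$. Then $e$ has a safe crossing $(S,\Pi)$ with $S=\{q_i:i\in I\}$ and $|\Pi|=O\big(\ell+\sum_{i\notin I}w_i\big)$.*

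*Proof.* The state $(p_0,S)$ is ready. The master advances along $e$. Whenever its next node $p_i$ has $i\notin I$, we first send a blank to $p_i$. On the $j$-th such occasion, the source is the $j$-th node of the list $a,p_0,p_1,\dots$. Since $1\in I$, we have $j\le i-1$, so the source is $a$ or a node that the master has already vacated. It has not been a source before, so it is blank.

The blank is sent to $p_0$, along a shortest detour to $p_\ell$, and back along $e$ to $p_i$. This walk avoids the master, which is on the interior node $p_{i-1}$, and has length at most $j+w_i$. For $i\le\ell$ the numbers $w_i$ are distinct positive integers, so the sum of the terms $j$ is at most the sum of the terms $w_i$. These trips therefore take at most $2\sum_{i\notin I}w_i$ moves.

When the master arrives at $p_\ell$, the node $p_{\ell-1}$ is blank. So is its predecessor in the list of sources, because there were at most $\ell-1$ trips. If $\ell+1\in I$ and $a\neq b$, then $b$ is still blank and the state is ready.

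Otherwise, either $a=b$ and $g\le2$, or $\ell+1\notin I$ and $g=w_{\ell+1}+1$. Let $b^*$ be the node before $p_\ell$ on a shortest detour. It differs from $p_{\ell-1}$. If $b^*$ is occupied, send it the blank from the predecessor of $p_{\ell-1}$, by way of $p_0$ and the detour. This takes at most $\ell+g$ moves and gives a ready state. □

## 6. Worst-case Analysis

Assume that the instance is solvable, and put $D=\min\{m,\mathrm{OPT}\}$. Every blank that the master uses in an optimal plan starts within distance $D$ of $s$. If we fill the more distant blanks with passive units and omit their steps, the plan remains valid. Together with Lemma 3(c), this shows that filling them does not change $\mathrm{OPT}$.

One iteration of line 1 works on exactly this reduced instance. From here on $X_0$ refers to it, so all of $X_0$ lies within distance $D$ of $s$. Fix an optimal plan for the reduced instance. If $|X_0|\le2$, or if the plan has no cut, then line 4 or line 6 records an optimal plan. So we assume that $|X_0|\ge3$ and that there is a cut. Fix $k$ with $3\le k\le|X_0|$.

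An optimal plan need not pass through ready states. The first lemma handles this at the two ends of the route.

**Lemma 12.** *Let $x,u,y$ be consecutive nodes of the optimal walk, where $u$ is a junction. Let $(u,X)$ be the state just after the move to $u$.*

(a) *If $x\ne y$, then $O(\mathrm{OPT})$ passive moves lead from $(u,X)$ to a ready state.*

(b) *If $x=y$, then $O(\mathrm{OPT})$ passive moves, possibly followed by a move of the master to $x$, lead to a ready state.*

*Proof.* The node $x$ is blank. Let $z$ be another blank node. It lies within distance $3\,\mathrm{OPT}$ of $u$.

(a) It suffices to find a walk of length $O(\mathrm{OPT})$ in $G-u$ from a blank other than $x$ to a neighbour of $u$ other than $x$. The blank used by the move from $u$ to $y$ reaches $y$ along a walk $Q$ in $G-u$ of length at most $\mathrm{OPT}$. If $Q$ does not start at $x$, take $Q$. Otherwise, follow a shortest path from $z$ towards $u$ up to a neighbour of $u$. If this neighbour is $x$, continue along $Q$.

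(b) By Lemma 4, $x$ is a junction. Follow a shortest path from $z$ to the set $\{u,x\}$, and let $v$ be its last node outside this set. Make $v$ blank, sending the blank from $z$ if necessary. If $v$ is adjacent to $u$, the state is ready. Otherwise, move the master to $x$, whose neighbours $u$ and $v$ are then blank. □

Apply Lemma 12 at the first cut $j$. In case (b), $r_{j-1}$ is a junction, so $j=1$. The extra move then completes the sidestep $(s,r_1,s)$, and index 2 is also a cut. By Corollary 5, in every case some opening has length $O(\mathrm{OPT})$ and ends at the junction $u_0$ of a cut.

For every junction $u$ on the optimal walk we have $\delta(X_0,Y_u)\le2kD$. So the set of blanks $X$ after this opening satisfies
$$\delta(X,Y_{u_0})=O(\mathrm{OPT}+kD).\tag{1}$$

Let $u^*$ be the junction at the last cut. By Corollary 5, case (a) of Lemma 12 applies there and gives a ready state $(u^*,S)$. From this state, undo the passive moves of the lemma and follow the rest of the optimal plan. This is a crossing of the last piece, and $\delta(X_0,S)=O(\mathrm{OPT})$. Hence the route graph has an arc from $u^*$ to $t^*$ of weight
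$$O(\mathrm{OPT}+kD).\tag{2}$$

Finally, take the pieces between these two cuts and erase loops from their sequence of junctions. What remains is a simple path from $u_0$ to $u^*$ made of tunnels $e_1,\dots,e_p$, where $p\ge0$. Each $e_j$ is a piece of the optimal walk, and their total length is at most $D$.

For such a tunnel $e$, let $P(e)$ be the least price of a safe crossing relative to $Y_u$, where $u$ is the first node of $e$. Let $Z(e)$ be the number of passive moves that the optimal plan makes while the master is on this piece, including its two ends. Each passive move is counted for at most two pieces, so $\sum_jZ(e_j)\le2\,\mathrm{OPT}$. Call $e$ *light* if at most $k-3$ of its interior nodes lie outside $X_0\setminus F$, and *heavy* otherwise.

**Lemma 13.** *Let $e\in\{e_1,\dots,e_p\}$ have length $\ell$.*

(a) *If $e$ is light, then $P(e)=O(k\ell)$.*

(b) *If $F=X_0$, then $P(e)=O(k\ell+Z(e))$.*

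(c) *In all cases, $P(e)=O(k\ell+\mathrm{OPT})$.*

*Proof.* Every slot is within distance $\ell+1$ of the $k$ copies of $u=p_0$ in $Y_u$.

For (a), apply Lemma 11 with all indices in $I$. Interior nodes in $X_0\setminus F$ are matched to themselves. At most $k$ slots remain, and they are matched to copies of $u$.

A tunnel of length one is light, so for (b) and (c) we may assume $\ell\ge2$. The piece lies between two cuts, so Lemma 6 applies to it. Let $I$ be the set of those moves $0,\dots,\ell+1$ whose blank was not used by an earlier one of these moves. Then $0\in I$. By Lemma 6, $I$ contains all indices if $g=\infty$. The steps counted by that lemma for different $i\notin I$ are different passive moves, so
$$\sum_{i\notin I}w_i\le Z(e)+\ell+1.\tag{3}$$

For $i\in I$, let $x_i\in X_0$ be the initial position of the blank used by move $i$. These positions are distinct. If $x_i\in F$, match the slot $q_i$ to a copy of $u$. This costs at most $k(\ell+1)$ in total. If $x_i\notin F$, match $q_i$ to $x_i$. The optimal plan brings that blank within distance two of $q_i$, so these pairs cost $O(\mathrm{OPT}+\ell)$ in total. There are no such pairs when $F=X_0$.

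Lemma 11 also requires $1\in I$. If $1\notin I$ and $I$ contains some $i\ge2$, replace $i$ by $1$ and give its partner to $q_1$. This adds at most $\ell$ to the cost of the matching, and it preserves (3) because $w_i\le w_1$. If $I=\{0\}$, use $I=\{0,1\}$ and match both slots to copies of $u$. Now (b) and (c) follow from Lemma 11, inequality (3), and $Z(e)\le\mathrm{OPT}$. □

**Lemma 14.** *If $k\ge6$, then at most $4+36\,\mathrm{OPT}/k^2$ of the tunnels $e_1,\dots,e_p$ are heavy.*

*Proof.* A heavy tunnel has at least $k-2\ge2k/3$ interior nodes outside $X_0\setminus F$. The interiors are disjoint. So at most one of them contains $s$, and at most three contain $k/3$ or more nodes of $F$. Every other heavy tunnel initially has $o\ge k/3$ passive units in its interior.

The master traverses this tunnel and cannot pass a unit inside it. Hence each of these $o$ units reaches an end of the tunnel at some time. In increasing order, their initial distances along the tunnel to the nearer end are at least $1,1,2,2,\dots$. So they make at least $o^2/4\ge k^2/36$ moves in total. Different tunnels account for different units, and the bound follows. □

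**Theorem 15.** *CONVOY runs in polynomial time and decides whether an instance is solvable. On a solvable instance it returns a plan of length*
$$O\big(\mathrm{OPT}+(\mathrm{OPT}\cdot\min\{m,\mathrm{OPT}\})^{2/3}\big).$$
*Its approximation ratio is $O\big(\min\{m^{1/3},\ \mathrm{OPT}^{1/3},\ h,\ \tau\}\big)$.*

*Proof.* There are polynomially many straight walks, openings, and pairs $(h',k)$. So the running time is polynomial by Lemma 8 and Proposition 10. All recorded plans are valid, and it remains to show that a short one is recorded when the instance is solvable.

By (1), (2) and Proposition 10, for each $k$ with $3\le k\le|X_0|$ the algorithm records a plan of length
$$O\Big(\mathrm{OPT}+kD+\sum_jP(e_j)\Big).$$
By Lemma 13(a) and (b), this is $O(\mathrm{OPT}+kD)$ if all the tunnels are light or if $k=|X_0|$. Taking $k=|X_0|$ gives the ratio $O(h)$. All tunnels are light when $k=\tau+2$, so taking $k=\min\{|X_0|,\tau+2\}$ gives the ratio $O(\tau)$.

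For $k\ge6$, Lemmas 13 and 14 bound the length by
$$O\big(\mathrm{OPT}+kD+\mathrm{OPT}^2/k^2\big).$$
Let $k^*=\max\{6,\lceil(\mathrm{OPT}^2/D)^{1/3}\rceil\}$. If $k^*\le|X_0|$, then $k=k^*$ gives length $O(\mathrm{OPT}+(\mathrm{OPT}\cdot D)^{2/3})$. Otherwise $k=|X_0|$ gives length $O(\mathrm{OPT}+k^*D)$, which satisfies the same bound. Finally,
$$\frac{(\mathrm{OPT}\cdot D)^{2/3}}{\mathrm{OPT}}=\Big(\frac{D^2}{\mathrm{OPT}}\Big)^{1/3}\le D^{1/3}.\qquad\square$$

## 7. Hardness on Grid Maps

A *grid map* is a finite set of tiles in $\mathbb Z^2$, where two tiles are adjacent if they share a side. As before, $m$ counts these traversable tiles.

We reduce from Vertex Cover. The input is a graph $H$ on the vertices $1,\dots,N$ with at least one edge, and an integer $\kappa$ with $1\le\kappa<N$. Deciding whether $H$ has a vertex cover of size $\kappa$ is NP-complete (Karp, 1972). Under the Exponential Time Hypothesis, there is a $\gamma>0$ such that it cannot be decided in time $O(2^{\gamma N})$ (Impagliazzo, Paturi, & Zane, 2001).

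### 7.1 The Map

Let $k\ge\max\{N,6\}$ be an integer, and put
$$L=k^2,\qquad d=Nk+1,\qquad M=k\,|E(H)|.$$
Let $f_1,\dots,f_M$ be the list of the edges of $H$, repeated $k$ times. Each index $j$ is a *stage*, and each repetition of the list is a *round*. The map has three kinds of tiles.

1. *Streets.* For $0\le j\le M$, street $j$ consists of the tiles $(x,y)$ with $0\le x\le(N+1)L$ and $y\in\{jd,jd+1\}$.
2. *Links.* For each stage $j$ and each vertex $i$ of $H$, the link in column $i$ consists of the tiles $(iL,y)$ with $(j-1)d+1<y<jd$.
3. *Widenings.* If $i$ is an endpoint of $f_j$, we add the tiles $(iL+1,y)$ with $(j-1)d+1+k\le y<jd$.

Thus stage $j$ has one upward tunnel in each column $i$, starting at $v_{j,i}=(iL,(j-1)d+1)$. If $i\in f_j$, this tunnel has length $k$ and we call it a *gate*. Otherwise it has length $Nk$ and we call it *long*.

Removing the edges of these $N$ tunnels separates street $j-1$ from street $j$. A detour of one of them must therefore visit another column, so $g\ge2L$.

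The master starts at $s=(1,1)$, and its target is $t=(1,Md+1)$. The blanks are $(0,1)$ and the tiles $(x,0)$ with $1\le x\le\kappa k+2$. The initial state is ready. Since $M\le kN^2$ and $k\ge N$, we have
$$h=\kappa k+3,\qquad \tau\le Nk,\qquad k\le m=O\big(MN(L+d)\big)=O(N^3k^3).\tag{4}$$

### 7.2 Bounds on the Optimum

**Lemma 16.** *The instance is solvable. If $H$ has a vertex cover of size $\kappa$, then $\mathrm{OPT}=O(N^4k^3)$.*

*Proof.* Choose an endpoint $i_j$ of each $f_j$. In stage $j$, the master follows the upper row of street $j-1$ to $v_{j,i_j}$, and then goes straight up to the upper row of street $j$. After the last stage it follows the upper row to $t$.

Apart from the interiors of the gates, every tile of this route is a junction. So the route consists of $M$ gates and $O(M(NL+d))$ tunnels of length one. We cross each by Lemma 11 with all indices in $I$. This needs at most $k+2\le h$ blanks for a gate and at most three for any other tunnel of the route. By Proposition 10, the instance is solvable.

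Now let $C$ be a vertex cover of size $\kappa$, and choose every $i_j$ in $C$. For a tunnel of the route in stage $j$, use the multiset made of three copies of its first node and $k$ copies of $v_{j,i}$ for each $i\in C$. The final walk to $t$ counts as part of stage $M$.

A tunnel of length one then has price $O(1)$, and a gate has price $O(k^2)$. The first multiset is at distance $O(hNL)=O(N^2k^3)$ from the initial blanks. Along the route, the three copies travel $O(NL+d)$ per stage, and the other $\kappa k$ elements each travel $d$ per stage. Each stage thus contributes $O(N^2k^2)$ to the bound of Proposition 10. There are at most $kN^2$ stages. □

**Lemma 17.** *If $H$ has no vertex cover of size $\kappa$, then $\mathrm{OPT}\ge k^4/2$.*

*Proof.* Fix an optimal plan. For each stage $j$, consider the first time the master reaches the upper end of one of the $N$ tunnels of that stage. It arrives along the last edge of that tunnel, and this visit is a cut. The piece that ends there is not a sidestep, since the tile has not been visited before. All pieces start at junctions, so by Corollary 5 this piece is the whole tunnel. Call it the *traversal* of stage $j$.

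The traversals occur in the order of their stages. Neither $s$ nor $t$ is an end of one, and each has length at least two. So Lemma 6 applies to all of them.

Consider one round. If one of its traversals is long, select that traversal. Otherwise all of them are gates, and their columns form a vertex cover of $H$. In this case select $\kappa+1$ traversals in distinct columns. Either way, the selected traversals contain at least $(\kappa+1)k$ moves of the master.

For each blank, list in time order the selected moves that use it. There are only $\kappa k+3$ blanks, so these lists contain at least $k-3$ pairs of consecutive entries. Between the two moves of such a pair, the blank makes at least $L$ steps. If the moves lie in different traversals, this holds because their columns are at least $L$ apart. If they lie in the same traversal, Lemma 6 gives at least $g-1\ge L$ steps.

Each move is a step of exactly one blank, so different pairs account for different moves. Hence at least $(k-3)L$ moves take place between the beginning of the round's first traversal and the end of its last. These time intervals are disjoint for the $k$ rounds. Therefore $\mathrm{OPT}\ge k(k-3)k^2\ge k^4/2$. □

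### 7.3 The Approximation Threshold

**Theorem 18.** *Let $0<\varepsilon<1$, and let $\mu$ be any one of $m^{1/3}$, $\mathrm{OPT}^{1/3}$, $h$ and $\tau$. The following hold even for solvable instances on grid maps.*

(a) *Unless P = NP, no polynomial-time algorithm has approximation ratio $O(\mu^{1-\varepsilon})$.*

(b) *Under the Exponential Time Hypothesis, no polynomial-time algorithm has approximation ratio $O(m^{1/3}/\log^6m)$.*

*Proof.* (a) Take $k=N^{\lceil7/\varepsilon\rceil}$, so that the map has size polynomial in $N$. Suppose $H$ has a vertex cover of size $\kappa$. By (4) and Lemma 16, each choice of $\mu$ is then $O(N^2k)$. An algorithm with the stated ratio returns a plan of length
$$O(N^2k^{1-\varepsilon}\cdot N^4k^3)=O(k^4/N),$$
which is below $k^4/2$ for large $N$. If there is no such cover, every solution has length at least $k^4/2$ by Lemma 17. So the algorithm decides Vertex Cover.

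(b) Take $k=\lceil2^{\eta N}\rceil$ for a constant $\eta>0$ and large $N$. By (4), $m^{1/3}=O(Nk)$ and $\log_2 m\ge\eta N$. If there is a cover of size $\kappa$, the returned plan has length $O(N^5k^4/(\eta N)^6)$, which is again below $k^4/2$ for large $N$. This decides Vertex Cover in time $2^{O(\eta N)}N^{O(1)}$. For small enough $\eta$, that contradicts the hypothesis. □

## 8. Conclusion

On undirected graphs with unit-cost edges, the problem of bringing one unit to its target with the fewest total moves has approximation exponent exactly $1/3$, unless P = NP. A single algorithm attains the best possible exponent in each of four parameters: the size of the map, the length of an optimal plan, the number of blanks, and the length of the longest tunnel. The difficulty lies in the situation for which MAPP introduced buffer zones. When tunnels are short, the ratio is constant. When many long tunnels compete for a limited supply of blanks, a polynomial loss is unavoidable.

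Our upper bound concerns one target. We do not know whether it extends to instances where every unit has a target. There, one trip of a blank around a cycle can advance many units at once, and a good algorithm would have to exploit this. Weighted edges and rotations of fully occupied cycles are also outside our analysis. Finally, we have not optimized the running time of CONVOY or tested it on game maps. Whether a travelling buffer zone shortens plans in practice is a question for experiments.
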